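# Posterior Loops in the Thurstone-Mosteller Model: A Threshold at $N^{7/4}$ Uniformly Random Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking that maximizes the posterior expectation of Kendall's τ can be read off from the pairwise posterior probabilities, provided that they form no loop. For the Thurstone-Mosteller model with a standard Gaussian prior, recent work excludes loops under a non-symmetric condition, observes none in experiments, and asks when they are absent. We answer this question for $T$ uniformly random comparisons among $N$ items whose true scores are i.i.d. with a density bounded above and below on a compact interval. Fix a small $\gamma>0$ and let $N\to\infty$. With probability tending to one, loops exist when $N^{1+\gamma}\le T\le N^{7/4-\gamma}$ and are absent when $T\ge N^{7/4+\gamma}$. Our bounds locate the transition up to logarithmic factors. We also show that, with probability tending to one, the non-symmetric condition fails for $N^{1+\gamma}\le T\le N^{2-\gamma}$, and sorting by posterior mean is not exactly optimal for $N^{3/2+\gamma}\le T\le N^{2-\gamma}$.

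**Keywords:** Thurstone-Mosteller model, Bayesian ranking, Kendall's τ, intransitivity, lower bounds, posterior skewness.

## 1 Introduction

Pairwise comparisons are a standard source of rankings in crowdsourcing, sports and model evaluation. A Bayesian analysis assigns to each pair of items a posterior probability that the first is better than the second. If some ranking agrees with all the resulting majorities, it maximizes the expected Kendall's τ. Otherwise the majorities contain a loop, and one faces a linear ordering problem [Chen et al., 2016].

Gaussian approximations of the posterior never have loops, but the exact posterior is skewed. The manuscript *Conjugate Bayesian Online Ranking for Thurstone-Mosteller Model via Unified Skew-Normal Distributions*, cited below as [SUN], works with this exact posterior. It proves that loops are absent, and that sorting by posterior mean is optimal, under a *non-symmetric condition*. It reports that the condition held in all its experiments, and leaves open the question of when loops are absent.

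One might hope to remove the condition, at least for typical data once all scores are accurately estimated. We show that this is impossible, and we determine how many uniformly random comparisons a loop-free guarantee requires. The following example is a consequence of our theorems.

**Example 1.** *Draw the true scores from $\mathrm{Uniform}(0,20)$, as in the simulations of [SUN], and compare uniformly random pairs. The following hold with probability tending to one as $N\to\infty$. At $T=N^{1.6}$, all score differences are estimated with vanishing error, yet the posterior has loops and the SUN Ranking algorithm misses the optimal ranking. At $T=N^{1.9}$, there are no loops and the algorithm is optimal, although the non-symmetric condition still fails.*

The exponent has a short heuristic explanation. Let $d=2T/N$ be the average number of comparisons per item. Skewness shifts the posterior median of a score by order $1/d$. Around a triangle of nearly tied items, these shifts cancel up to a residue of order $d^{-2}$. A loop requires two independent margins to be this small, which suggests $N^3d^{-4}\asymp N^7/T^4$ loops. The obstacle to a proof is that a single comparison moves a posterior mean by order $1/d$, far more than the window to be resolved.

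**Contributions.** For uniform sampling and the score distributions specified in Section 3.1:

- We prove a lower bound: from $T=N^{1+\gamma}$ onward, loops persist until $T$ reaches $N^{7/4}$, up to logarithmic factors.
- We prove a matching upper bound that does not use the non-symmetric condition.
- We exhibit polynomial ranges of $T$ in which that condition, the posterior mean ranking, and SUN Ranking fail on typical data.

**Organization.** Section 2 discusses earlier work. Section 3 states the theorems, and Section 4 presents the lemmas behind them. Section 5 concludes. All proofs are in the appendix.

## 2 Related Work

**Bayesian Ranking.** Chen et al. [2016] optimize the expected Kendall's τ and avoid loops through a Dirichlet approximation. He et al. [2026] note that the Bayes ranking can differ from the posterior mean ranking, and show that the two agree under a Gaussian approximation. The closest work is [SUN], which builds on the conjugacy result of Durante [2019]. Our results concern the same exact posterior, but replace an assumption on the realized data by a threshold on the sample size.

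**Expansions of Scores and Posteriors.** Entrywise first-order expansions of estimated scores were developed by Gao et al. [2023] and Han et al. [2024]. Our Lemma 7 is a posterior-mean version of such an expansion. The relation between median, mean and skewness is classical [Haldane, 1942], and skew corrections to posteriors are studied by Durante et al. [2024]. Here we need medians to accuracy $d^{-2}$ when the dimension $N$ greatly exceeds $d$, together with the probability of near-ties at that scale.

**Intransitivity.** For noiseless comparisons, posterior loops correspond to majority cycles among linear extensions [Fishburn, 1974]. Random dice can be asymptotically transitive or not, depending on the model [Hązła et al., 2020; Polymath, 2022]. We measure intransitivity by circulation around triangles, as in Jiang et al. [2011], and borrow two-round exposure and switchings from random graph theory (see, e.g., McKay and Wormald [1990]). To our knowledge, no threshold for loops in the Thurstone-Mosteller posterior was previously known.

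## 3 Loops in the Exact Posterior

### 3.1 Basic Setup

Fix $a>0$, $\gamma\in(0,1/8]$, and a density $f$ on $[-a,a]$ bounded between two positive constants. The true scores $\theta_1^*,\dots,\theta_N^*$ are i.i.d. with density $f$. Translating the interval does not affect the data.

Given $\theta^*$, the comparisons $e_1,e_2,\dots$ are i.i.d. Each selects a uniformly random pair $\{i,j\}$, and $i$ wins with probability $\Phi((\theta_i^*-\theta_j^*)/\sqrt2)$. If $i$ beats $j$ in comparison $e$, we write $x_e=x_i-x_j$ for $x\in\mathbb R^N$. Let $D_T=(e_1,\dots,e_T)$.

Inference uses the prior $\mathcal N(0,I_N)$, as in [SUN]. The posterior density is proportional to $e^{-H}$, where
$$H(\theta)=\tfrac12|\theta|^2+\sum_{e\in D_T}\ell(\theta_e),\qquad \ell(x)=-\log\Phi(x/\sqrt2).$$
Put $\mathrm{Pred}_T(i>j)=\Pr(\theta_i>\theta_j\mid D_T)$, computed under this posterior. A *Bayes ranking* maximizes the posterior expected Kendall's τ, or equivalently $\sum_{\pi(i)>\pi(j)}\mathrm{Pred}_T(i>j)$.

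**Definition 1.** *A loop is a cycle of distinct items along which every $\mathrm{Pred}_T$ is at least $1/2$, with at least one strict inequality. A strict triangle is a loop of length three with all inequalities strict. We denote the number of strict triangles by $Y_T$.*

Every strict triangle is a loop in the sense of [SUN, Definition 1], and every loop in that sense is a loop here. Both of our bounds therefore apply to that definition.

Throughout, $L=\log N$ and $N$ is sufficiently large. Positive constants $c,C$ may depend on $a,f,\gamma$ and may change between occurrences.

### 3.2 The Threshold

Our main result is the following lower bound.

**Theorem 1.** *In the setting of Section 3.1, if $N^{1+\gamma}\le T\le N^{7/4}$, then*
$$\Pr(Y_T=0)\le L^C\,(T^4/N^7)^{1/3}.$$

The proof is in A.6. The next theorem shows that the exponent $7/4$ cannot be increased.

**Theorem 2.** *In the setting of Section 3.1, if $T\ge N^{1+\gamma}$, then*
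$$\Pr(\text{a loop exists})\le L^C\,(N^7/T^4+1/N).$$
*If also $T\le N^{2-\gamma}$, then $L^{-C}N^7/T^4\le\mathbb E Y_T\le L^CN^7/T^4$.*

The upper bounds are proved in A.4 and the lower bound in A.6.

### 3.3 Consequences for SUN Ranking

The non-symmetric condition requires the posterior density of $\theta_i-\theta_j$ to take different values at $s$ and $-s$ for every $s>0$, unless neither item has been compared. If it holds for all pairs, there is no loop and sorting by posterior mean gives a Bayes ranking [SUN, Theorem 1 and Corollary 1]. SUN Ranking [SUN, Algorithm 2] returns a ranking consistent with all posterior majorities when one exists, and otherwise sorts by posterior mean.

**Theorem 3.** *In the setting of Section 3.1, if $N^{3/2+\gamma}\le T\le N^{2-\gamma}$, then with probability $1-O(N^{-\gamma})$ no ranking sorted by posterior mean is a Bayes ranking.*

**Corollary 1.** *In the same setting, each of the following holds with probability tending to one.*

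- *If $N^{1+\gamma}\le T\le N^{2-\gamma}$, the non-symmetric condition fails for some pair.*
- *If $N^{3/2+\gamma}\le T\le N^{7/4-\gamma}$, SUN Ranking does not return a Bayes ranking.*
- *If $T\ge N^{7/4+\gamma}$, SUN Ranking returns a Bayes ranking.*

Both statements are proved in A.7.

## 4 Posterior Margins of Nearly Tied Items

Call the regime $T\le N^{2-\gamma}$ *sparse*. Set $d=2T/N$. Let $W=1$ in the sparse regime and $W=L+d/N$ otherwise, and define
$$\varepsilon=\sqrt{W/d},\qquad \eta=\sqrt W/d,\qquad \delta=W^{3/2}/d^2.$$
Thus $\varepsilon\le N^{-c}$ always, and $\delta=d^{-2}$ in the sparse regime.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$, where $p$ is any prescribed large constant. Other constants may depend on $p$. All estimates below also apply to $T+O(1)$ comparisons, with $d$ and $W$ unchanged.

### 4.1 Medians and Updates

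Let $\psi=-\ell'$. Both $\psi$ and $\ell''$ are positive. In a sum over comparisons $e\ni i$, let $\sigma_e=1$ if $i$ won and $\sigma_e=-1$ otherwise. Define
$$S_i=(g_i,h_i^*,t_i^*)=\sum_{e\ni i}\big(\sigma_e\psi(\theta^*_e),\ \ell''(\theta^*_e),\ \sigma_e\ell'''(\theta^*_e)\big).$$
Each summand of $g_i$ is centered given $\theta^*$ and the compared pair. Hence $\bar S_i=\mathbb E[S_i\mid\theta^*]$ has the form $(0,\bar h_i,\bar t_i)$. Summing over opponents gives $\bar h_i\asymp d$ and $|\bar S_i-\bar S_j|\le Cd|\theta_i^*-\theta_j^*|$.

Let $M_{ij}$ count the comparisons between $i$ and $j$. We call the data *regular* if $\max M_{ij}\le CW$ and
$$\Big\|M-\tfrac d{N-1}(\mathbf 1\mathbf 1^\top-I)\Big\|+\max_i\Big|\sum_jM_{ij}-d\Big|+\max_i|S_i-\bar S_i|\le C\sqrt{dL}.$$
The scalar and matrix Bernstein inequalities [Tropp, 2012] show that this holds w.o.p. For multiplicities in the sparse regime, use $\Pr(M_{ij}\ge k)\le(3N^{-\gamma})^k$. Adding or deleting boundedly many comparisons preserves regularity with a larger constant.

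With $\mu$ the posterior mean, define
$$h_i=\sum_{e\ni i}\ell''(\mu_e),\qquad t_i=\sum_{e\ni i}\sigma_e\ell'''(\mu_e),$$
$$s_{ij}=\frac{t_i/h_i^3-t_j/h_j^3}{6(1/h_i+1/h_j)},\qquad m_{ij}=\mu_i-\mu_j+s_{ij}.$$
The *margin* $m_{ij}=-m_{ji}$ approximates the posterior median of $\theta_i-\theta_j$.

**Lemma 1.** *For regular data, $h_i\asymp d$ and $s_{ij}=O(1/d)$. Moreover:*

*(a) If $m_{ij}>C\delta$, then $\mathrm{Pred}_T(i>j)>1/2$.*

*(b) Adding at most $K$ comparisons, with $K$ fixed, changes each $s_{ij}$ by $O_K(\delta)$ and each $\mu_i$ by*
$$\frac1{h_i}\sum_{\text{new }e\ni i}\sigma_e\psi(\mu_e)+O_K(\delta),$$
*where $\mu$ and $h_i$ refer to the original data.*

The circulation of the margins is governed by a signed area in the $(h,t)$ plane.

**Lemma 2.** *For regular data, if $\mu_i,\mu_j,\mu_k$ are within $d^{-1/2}$ of each other, then*
$$m_{ij}+m_{jk}+m_{ki}=-\frac{(h_j-h_i)(t_k-t_i)-(h_k-h_i)(t_j-t_i)}{24h_i^3}+o(d^{-2})=O(L/d^2).\tag{1}$$
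*For any triple with $m_{ij},m_{jk},m_{ki}\ge-C\delta$, all three margins are $O(\delta L)$.*

### 4.2 Counting and Producing Near-Ties

Call a triple *tight* if its three margins have absolute value at most $\delta L^2$. Let $Z_3$ count tight triples, and let $Z_2$ count pairs with $|\mu_i-\mu_j|\le\delta L^2$.

**Lemma 3.** *For $q\in\{2,3\}$, we have $\mathbb E Z_q\le L^CN^q(W/d)^{2(q-1)}$.*

For the lower bound, we first find many triples that are tied at scale $1/d$ and have large circulation.

**Lemma 4.** *In the sparse regime there is a constant $C_0$ such that, for every fixed $R>0$, the following holds w.o.p. There is an interval $I$ of length $a$ such that every $x\in I$ has disjoint sets $G_1(x),G_2(x),G_3(x)$, each of at least $N/(dL^5)$ items with means within $C_0/d$ of $x$. Every $(i,j,k)\in G_1(x)\times G_2(x)\times G_3(x)$ satisfies*
$$m_{ij}+m_{jk}+m_{ki}\ge R\delta,\qquad s_{ik}\le-R\delta.$$

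It is essential that $C_0$ does not depend on $R$. We then reach scale $d^{-2}$ through the choice of a few further opponents. Let $I'$ be the middle half of $I$.

**Lemma 5.** *For every $C_1$ there is a constant $K$, independent of $R$, with the following property. Suppose that $D_T$ is regular and satisfies the conclusion of Lemma 4. Let $\mu_i$ be within $C_0/d$ of $I'$, and let $|y|\le C_1$. Given $(\theta^*,D_T)$, with probability at least $N^{-K}/(dL^C)$, a block of $K$ new comparisons matches $i$ only with opponents whose means are at least $a/20$ from $\mu_i$, and satisfies*
$$\sum_{\text{new }e}\sigma_e\psi(\mu_e)=y+O(1/d).$$

## 5 Conclusions and Discussions

For uniform sampling and bounded random scores as in Section 3.1, posterior loops disappear at $N^{7/4}$ comparisons, up to logarithmic factors. The loop-free conclusion of [SUN] thus holds without its condition above this threshold, and fails over a polynomial range below it.

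These results concern exact optimality as $N\to\infty$. The loops have very small margins, so they do not imply a substantial loss in Kendall's τ, and they do not conflict with experiments on a few dozen items. We do not treat adaptive sampling or unbounded true scores. It also remains open at what budget sorting by posterior mean becomes exactly optimal.

## Appendix A Proofs

We use the following standard facts.

- If $\nabla^2U\succeq\lambda I$, a 1-Lipschitz function $F$ satisfies $\Pr(|F-\mathbb EF|>r)\le2e^{-\lambda r^2/2}$ under the density proportional to $e^{-U}$ [Ledoux, 2001].
- Marginals of log-concave functions are log-concave [Prékopa, 1973].
- For $n$ independent bounded variables with variances bounded below, the Berry–Esseen error on intervals is $O(n^{-1/2})$. The same bound holds on convex sets for sums of i.i.d. vectors in $\mathbb R^3$ with bounded third moments and covariance at least $cI$ [Bentkus, 2003].

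### A.1 Stability of the Posterior Mean

The posterior is the product of a centered Gaussian along $\mathbf 1$ and a measure $\nu\propto e^{-H}$ on $\mathcal V=\mathbf 1^\perp$. We work with $\nu$, whose mean is $\mu$. Note that $\nabla H$ maps $\mathcal V$ into $\mathcal V$.

**Lemma 6.** *For regular data, let $\mathcal L$ be the Laplacian with $x^\top\mathcal Lx=\sum_ew_ex_e^2$, where $w_e\in[c,C]$. For $x\in\mathcal V$,*
$$x^\top\mathcal Lx\ge cd|x|^2,\qquad \|x\|_\infty\le(C/d)\|(I+\mathcal L)x\|_\infty.$$

*Proof.* The first bound follows directly from regularity.

Regularity also shows that the simple random walk $P$ on the comparison multigraph has stationary probabilities of order $1/N$ and nontrivial eigenvalues $O(N^{-\gamma/3})$. Thus $P^k\ge c/N$ entrywise for $k=\lceil6/\gamma\rceil$. The weighted walk satisfies $P_w\ge cP$, so $P_w^k$ contracts $\max x-\min x$ by a factor $1-c$.

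Since $\|x-P_w^kx\|_\infty\le C\|\mathcal Lx\|_\infty/d$, we obtain
$$\|x\|_\infty\le\max x-\min x\le C\|\mathcal Lx\|_\infty/d.$$
The identity term can be absorbed because $d\to\infty$. □

**A strongly convex modification.** Modify $\ell$ outside $[-2a-2,2a+2]$ so that $c\le\ell''\le C$ and its derivatives of orders $2$ to $6$ are bounded. Let $\tilde\nu$ be the resulting measure on $\mathcal V$, and let $H,\mu$ now refer to it.

By Lemma 6, $\nabla^2H\succeq cdI$ on $\mathcal V$, so $\mathrm{Var}(\theta_e)\le C/d$. Taylor expansion of $\mathbb E\nabla H(\theta)=0$ around $\mu$ gives $\|\nabla H(\mu)\|_\infty\le C$. The mean value theorem on each comparison and Lemma 6 then yield
$$\|x-\mu\|_\infty\le\frac Cd\big(1+\|\nabla H(x)\|_\infty\big),\qquad x\in\mathcal V.\tag{2}$$
Let $\theta^\circ$ be the projection of $\theta^*$ onto $\mathcal V$. Since $\nabla H(\theta^\circ)=\theta^\circ-g$,
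$$\|\mu-\theta^\circ\|_\infty\le C\sqrt{L/d}.\tag{3}$$

We check that the modification is harmless. Let $B_r=\{x\in\mathcal V:\|x-\theta^\circ\|_\infty\le r\}$. Concentration and (3) give $\tilde\nu(B_{1/2})\ge1-e^{-cd}$. The two potentials agree on $B_1$, so $\nu(B_1)/\nu(B_{1/2})\le1+2e^{-cd}$. By Prékopa's theorem, $\log\nu(B_r)$ is concave in $r$. Hence
$$\log\nu(B_{Nd})\le\log\nu(B_1)+4Nd\,e^{-cd}.$$

The measure $\nu$ is 1-strongly log-concave, with mode within $|\theta^\circ-g|\le C\sqrt{NdL}$ of $\theta^\circ$. Its second moment about $\theta^\circ$ is therefore $O(NdL)$, and $\nu(B_{Nd})\ge1-e^{-d}$. It follows that $\nu(B_1)\ge1-e^{-cd}$.

Thus the two measures are within $e^{-cd}$ in total variation and, by Cauchy–Schwarz, in mean. These errors are smaller than every power of $1/d$. We use the modified $\ell$ in the posterior from now on.

**Lemma 7.** *Let $u_i=g_i/\bar h_i$ and $z=\theta^*+u$, and let $\bar z$ be the average of the $z_i$. W.o.p., for all $i$,*
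$$\mu_i=z_i-\bar z+O(\eta L),\qquad (h_i,t_i)=(h_i^*,t_i^*)+O(d|u_i|+\sqrt W L).$$
*The same holds with a $\mathrm{Poisson}(T)$ number of comparisons.*

*Proof.* Regularity holds w.o.p. in both models and gives $\|u\|_\infty\le C\sqrt{L/d}$. Write $k(e)$ for the opponent of $i$ in $e$. For bounded coefficients $w_e$ determined by $\theta^*$, $i$ and $e$, we claim that w.o.p.
$$\sum_{e\ni i}w_eu_{k(e)}=O(\sqrt{WL}).\tag{4}$$

Condition on $\theta^*$ and on the compared pairs. By Hoeffding's inequality, comparisons with $i$ contribute $O(\sqrt{WL})$ to each $g_k$, and hence $O(\sqrt{WL})$ to (4). Now condition also on the outcomes involving $i$. The rest of (4) is a sum of independent centered terms. Their squared bounds add up to at most $C\sum_kM_{ik}^2\,d/d^2\le CW$. A second application of Hoeffding's inequality proves (4).

Taylor expansion gives
$$\partial_iH(z-\bar z\mathbf 1)=(h_i^*-\bar h_i)u_i-\sum_{e\ni i}\ell''(\theta_e^*)u_{k(e)}+O(L)=O(\sqrt WL).$$
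The first assertion follows from (2). For the second, substitute $\mu_e=\theta_e^*+\sigma_e(u_i-u_{k(e)})+O(\eta L)$ into $h_i$ and $t_i$, expand, and apply (4). □

### A.2 Proof of Lemma 1 for Medians and Updates

The bounds on $h_i$ and $s_{ij}$ follow from the degree bounds.

**Step 1: marginal potentials.** Let $A$ be a set of at most three items, and put $b_i=\mathbf 1_{\{i\}}-\mathbf 1_{A^c}/(N-|A|)$. Decompose $\theta\in\mathcal V$ as
$$\theta=\sum_{i\in A}x_ib_i+y,\qquad x=\theta_A,\quad y\in\mathcal V,\quad y_A=0.$$
Here $y$ is orthogonal to each $b_i$. Let $U(x)=-\log\int e^{-H}dy$. The function $H-cd|x|^2/2$ is jointly convex, so $\nabla^2U\succeq cdI$.

Write $H_\alpha=\partial_x^\alpha H$ for $1\le|\alpha|\le5$. Only comparisons meeting $A$ depend on $x$, so $|\partial_{y_k}H_\alpha|\le C\sum_{i\in A}M_{ik}$. Thus $H_\alpha$ is $C\sqrt{Wd}$-Lipschitz in $y$. The law of $y$ given $x$ is $cd$-strongly log-concave. Consequently, conditional joint cumulants of $r\ge2$ such functions are $O(W^{r/2})$.

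Differentiating under the integral expresses $\partial^\alpha U$ as $\mathbb E[H_\alpha\mid x]$ plus signed cumulants of orders $2,\dots,|\alpha|$. Uniformly in $x$,
$$\partial^\alpha U(x)=\mathbb E[H_\alpha\mid x]+O(W^{|\alpha|/2}).\tag{5}$$

For $|\alpha|\in\{2,3\}$, set $F(y)=H_\alpha(\mu_A,y)$. Then
$$\nabla_x\mathbb E[F\mid x]=-\mathrm{Cov}(F,\nabla_xH\mid x)=O(W).$$
Since $\mathbb E|x-\mu_A|\le C$, this gives $\mathbb E[F\mid x=\mu_A]=\mathbb EF+O(W)$. Each coordinate of $y$ has variance $O(1/d)$, so termwise Taylor expansion gives $\mathbb EF=H_\alpha(\mu)+O(1)$.

There are $O(W)$ comparisons inside $A$, and the $O(1/N)$ entries of the $b_i$ contribute $O(d/N)=O(W)$. Hence, up to $O(W)$, $H_\alpha(\mu)$ equals $h_i$ or $t_i$ for a pure derivative in $x_i$, and vanishes for a mixed derivative.

Let $X=\sqrt d(\theta_A-\mu_A)$ have density $e^{-G}$. Combining these estimates with (5) and $|H_\alpha|\le Cd$ for $|\alpha|\ge2$, we obtain
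$$\nabla^2G\succeq cI,\qquad |D^rG|\le C\varepsilon^{r-2}\quad(2\le r\le5),$$
$$\Sigma^{-1}:=\nabla^2G(0)=\mathrm{diag}(h_i/d)+O(\varepsilon^2),\qquad D^3G(0)=\mathrm{diag}(t_i/d^{3/2})+O(\varepsilon^3).\tag{6}$$

**Step 2: the density.** From $\mathbb EX=0$ and $\mathbb E\nabla G(X)=0$, we get $\nabla G(0)=O(\varepsilon)$. Put
$$P(x)=\nabla G(0)\cdot x+\tfrac16D^3G(0)[x,x,x].$$
Expand $G$ to fourth order, and apply $|e^{-w}-1+w-w^2/2|\le|w|^3\max(1,e^{-w})$ to $w=G(x)-G(0)-x^\top\Sigma^{-1}x/2$. Strong convexity supplies a Gaussian dominating function. After normalization,
$$e^{-G}=\phi_\Sigma\,(1-P+Q)+\mathcal E,\qquad\int(1+|x|)^3|\mathcal E|\,dx=O(\varepsilon^3).\tag{7}$$
Here $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density, and $Q$ is an even polynomial with coefficients $O(\varepsilon^2)$ and $\int Q\phi_\Sigma=0$. In particular, $\mathrm{Cov}(X)=\Sigma+O(\varepsilon^2)$, the third moments of $X$ are $O(\varepsilon)$, and $\int xP\phi_\Sigma=O(\varepsilon^3)$.

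**Step 3: part (a).** Take $A=\{i,j\}$, $b=(1,-1)$, $\sigma^2=b^\top\Sigma b$, and $Z=b\cdot X/\sigma$. Let $\beta=O(\varepsilon)$ be the third derivative of $G$ at $0$ in direction $\Sigma b/\sigma$.

Under $\phi_\Sigma$, the conditional expectation of $P$ given $Z=z$ is an odd cubic with leading coefficient $\beta/6$. It is orthogonal to $z$ up to $O(\varepsilon^3)$, so it equals $\beta(z^3-3z)/6+O(\varepsilon^3)z$. The even term $Q$ contributes zero to $\Pr(Z\le0)$, and thus $O(\varepsilon^2|z|)$ to $\Pr(Z\le z)$. For $z=O(\varepsilon)$, integration of (7) gives
$$\Pr(Z\le z)=\frac12+\frac{z-\beta/6}{\sqrt{2\pi}}+O(\varepsilon^3).$$
By (6) and $\delta=\varepsilon^3/\sqrt d$, we have $\sigma\beta/(6\sqrt d)=s_{ij}+O(\delta)$. For large $C$ it follows that
$$\Pr(\theta_i-\theta_j\le m_{ij}-C\delta)\le\tfrac12-\varepsilon^3.$$
Since $\varepsilon^3\gg e^{-cd}$, this proves (a) for the original posterior.

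**Step 4: part (b).** Adding one comparison $e$ changes $\mu_k$ by $\mathrm{Cov}(\theta_k,F(\theta_e))/\mathbb EF(\theta_e)$, where now $F=e^{-\ell}$. Expand $F$ around $\mu_e$.

By Step 2, covariances of coordinates are $\mathrm{diag}(1/h_i)+O(W/d^2)$, and centered third moments are $O(\sqrt W/d^2)$. Centered fourth moments are $O(d^{-2})$ by concentration. Also $\mathbb EF(\theta_e)=F(\mu_e)+O(1/d)$, with $F(\mu_e)\ge c$. As $F'/F=\psi$, this gives the stated update for one comparison.

All means move by $O(1/d+\delta)$, so all $h_i,t_i$ move by $O(1+d\delta)$. As a function of these variables, $s_{ij}$ has gradient $O(d^{-2})$, and therefore moves by $O(\delta)$. The leading terms $\psi(\mu_e)/h_i$ also move by $O(\delta)$, so the formula can be iterated $K$ times. □

### A.3 Proof of Lemma 2 for the Circulation

Label the items $1,2,3$. By (3), their true scores differ by $O(\sqrt{L/d})$. Regularity and (3) then show that the points $(h_i,t_i)$ have diameter $\Delta=O(\sqrt{dL})$.

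Put $v_i=1/h_i$ and $\kappa_i=t_i/h_i^3$. Collecting the coefficients of the $\kappa_i$ gives the identity
$$m_{12}+m_{23}+m_{31}=\frac{(v_2^2-v_1^2)(\kappa_3-\kappa_1)-(v_3^2-v_1^2)(\kappa_2-\kappa_1)}{6(v_1+v_2)(v_2+v_3)(v_3+v_1)}.$$
The map $(h,t)\mapsto(h^{-2},th^{-3})$ has Jacobian determinant $-2h^{-6}$. Linearizing it proves (1), with error $O(\Delta^3/d^4)=o(d^{-2})$.

Suppose now that all three margins are at least $-C\delta$. The cyclic differences of the means are then at least $-C(1/d+\delta)$, and they sum to zero. They are therefore $o(d^{-1/2})$, and (1) bounds each margin by $O(\delta L)$. □

### A.4 Proof of Lemma 3 and the Upper Bounds in Theorem 2

**Coarse estimates.** Condition on $\theta^*$ and the compared pairs. If at least $cd$ outcomes involving $i$ remain unrevealed, the Berry–Esseen theorem gives
$$\Pr(z_i\in J)\le C|J|\sqrt d\qquad\text{for every interval $J$ with }|J|\ge1/d.\tag{8}$$
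We deduce that w.o.p.
$$\#\{i:\mu_i\in J\}\le L^CN|J|\qquad\text{for all intervals $J$ with }|J|\ge W/d.\tag{9}$$

Split the items into two halves. W.o.p. each item has at least $d/4$ comparisons with the other half. After the outcomes inside one half are revealed, its variables $z_i$ are independent.

Fix $J$ of length $\rho=W/d\ge1/N$. For regular data, only items whose true scores are within $C\sqrt{L/d}$ of $J$ can have $z_i\in J$. W.o.p. there are at most $CN(\rho+\sqrt{L/d})+CL$ such items. By (8), each has $z_i\in J$ with probability at most $\min(1,C\rho\sqrt d)$. Chernoff's inequality bounds the count by $CN\rho L$ w.o.p. A union bound over $O(N)$ intervals, together with Lemma 7 and $\eta\le\rho$, proves (9).

We also have, for $q\in\{2,3\}$,
$$\Pr\Big(\max_{i<q}|\mu_i-\mu_q|\le\eta L^3\Big)\le(\eta L^C)^{q-1}+O(N^{-p}).\tag{10}$$
Indeed, outside a negligible event, the event in (10) forces $|\theta_i^*-\theta_q^*|\le C\sqrt{L/d}$ and $|z_i-z_q|\le2\eta L^3$ for $i<q$. The first requirement has probability at most $(C\sqrt{L/d})^{q-1}$. Reveal all outcomes except those between $\{1,\dots,q-1\}$ and $\{q+1,\dots,N\}$. Independence and (8) bound the conditional probability of the second by $(C\eta L^3\sqrt d)^{q-1}$.

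**Proof of Lemma 3.** Let $E$ be the event that $D_T$ is regular and $\{1,2,3\}$ is tight. Let $F$ be the event that $e_{T-1}$ and $e_T$ join items $1$ and $2$, respectively, to items outside this triple. Given $\theta^*$ and the unordered data, the order is uniform. The degree bounds therefore give $\Pr(E)\le CN^2\Pr(E\cap F)$.

Evaluate all quantities at $D_{T-2}$. On $E\cap F$, Lemma 1(b) gives, for $i=1,2$ and the corresponding new comparison $e$,
$$|m_{i3}+\sigma_e\psi(\mu_e)/h_i|\le2\delta L^2.$$
This implies $|\mu_i-\mu_3|\le\eta L^3$. Since $|\psi'|\ge c$, it also confines the opponent's mean, for each outcome, to an interval of length $Cd\delta L^2$ determined by $D_{T-2}$.

Each possible comparison has probability $O(N^{-2})$, and $d\delta\ge W/d$. By (9), each of the two independent new comparisons meets its requirement with probability at most $L^Cd\delta/N$. Together with (10), this yields
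$$\Pr(E)\le L^C(\eta d\delta)^2+O(N^{2-p})\le L^C(W/d)^4.$$
Summing over triples proves the case $q=3$. For $q=2$, remove one comparison and use $\mu_1-\mu_2$ in place of the margins. □

**Upper bounds in Theorem 2.** If a loop exists, the complete relation $\mathrm{Pred}_T(i>j)\ge1/2$ is not transitive. Some triple then has all three cyclic probabilities at least $1/2$. For regular data, every such triple is tight by Lemmas 1(a) and 2. Both upper bounds now follow from Lemma 3, since $N^3(W/d)^4\le CL^4(N^7/T^4+1/N)$ and $W=1$ in the sparse regime. □

### A.5 Proofs of Lemmas 4 and 5 for Producing Near-Ties

**Proof of Lemma 4.** A $\mathrm{Poisson}(T)$ variable takes any given value $T+O(1)$ with probability at least $c/N$. It therefore suffices to work with a Poisson number of comparisons.

Split the data into parts $D^0,D^1$, independent given $\theta^*$, with mean degrees $d-L^6$ and $L^6$. Superscripts indicate the part used. Let $\mathcal P$ consist of the first $\lfloor N/L^2\rfloor$ items. Fix a large constant $\lambda$, and set
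$$\zeta_1=(0,0),\qquad\zeta_2=(-1,0),\qquad\zeta_3=(0,1).$$

**Step 1: prescribing $(h_i,t_i)$.** For $i\in\mathcal P$, the comparisons with $\mathcal P^c$ contribute a compound Poisson vector to $S_i^0$. Given $\theta^*$, these vectors are independent, with bounded jumps and rates of order $d$.

Their covariances are at least $cdI$ w.o.p. To see this, note that for the original $\ell$, the functions $\psi,\ell'',\ell'''$ are asymptotic at $+\infty$ to nonzero multiples of $e^{-x^2/4}$, $xe^{-x^2/4}$ and $x^2e^{-x^2/4}$. Being analytic, they are linearly independent on every interval. Their second-moment matrix at $\theta-\theta'$, with $\theta'\sim f$, is thus positive definite, uniformly in $\theta\in[-a,a]$ by compactness. Hoeffding's inequality transfers this to the average over opponents.

Each compound Poisson vector is a sum of $\lceil d\rceil$ i.i.d. pieces with bounded third moments, so the multivariate Berry–Esseen bound applies.

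Condition on $\theta^*$ and on the comparisons of $D^0$ inside $\mathcal P$. W.o.p. their centered contributions to the $S_i^0$ are $O(\sqrt{d/L})$. Fix $x\in d^{-1}\mathbb Z\cap[-a/2,a/2]$ and $n\in\{1,2,3\}$. W.o.p. at least $c|\mathcal P|/\sqrt d$ items of $\mathcal P$ have $|\theta_i^*-x|\le d^{-1/2}$. For each of them, consider the event
$$|z_i^0-x|\le L/d,\qquad\big|(h_i^{*0}-\bar h_i^0,\ t_i^{*0}-\bar t_i^0)-\lambda\sqrt d\,\zeta_n\big|\le\sqrt d.\tag{11}$$

After scaling $S_i^0$ by $\sqrt d$, this is a convex set of volume $\asymp L/\sqrt d$, within $O(\lambda)$ of the conditional mean. Its Gaussian probability is at least $c_\lambda L/\sqrt d$, which dominates the Berry–Esseen error. By Chernoff's inequality, w.o.p. at least $c_\lambda N/(dL)$ items satisfy (11), simultaneously for all $x$ and $n$.

These items have $|u_i^0|\le2d^{-1/2}$. Lemma 7 and the Lipschitz bound on $\bar S_i^0$ give
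$$\mu_i^0=x-\bar z^0+O(L/d),\qquad(h_i^0,t_i^0)=w(x)+\lambda\sqrt d\,\zeta_n+O(\sqrt d).\tag{12}$$
Here $w(x)$ is common to the three classes, and the implied constants do not depend on $\lambda$.

**Step 2: the effect of $D^1$.** Put $v_i=g_i^1/\bar h_i^0$, with average $\bar v$. W.o.p. the degrees in $D^1$ are $O(L^6)$ and $\|v\|_\infty\le L^4/d$. Using (3) for $D^0$, Taylor expansion gives
$$\partial_iH(\mu^0+v-\bar v\mathbf 1)=\partial_iH^0(\mu^0)+(h_i^{*0}-\bar h_i^0)v_i-\sum_{e\in D^0,\,e\ni i}\ell''(\theta_e^*)v_{k(e)}+o(1).$$
The first term is $O(1)$ and the second is $o(1)$. Given $\theta^*$, $D^0$ and the pairs of $D^1$, the sum consists of independent centered terms whose squared bounds total $O(L^6/d)$. It is therefore $o(1)$ w.o.p. By (2),
$$\mu_i=\mu_i^0+v_i-\bar v+O(1/d).\tag{13}$$
In particular, $(h_i,t_i)=(h_i^0,t_i^0)+O(L^6)$.

**Step 3: reaching scale $1/d$.** Condition on $\theta^*$, $D^0$, the pairs of $D^1$, and the outcomes of $D^1$ inside $\mathcal P$. W.o.p. the revealed outcomes contribute $O(L^{5/2})$ to each $g_i^1$, and each $i\in\mathcal P$ has $\asymp L^6$ unrevealed outcomes.

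For an item satisfying (12), consider the event
$$|\mu_i^0+v_i-(x-\bar z^0)|\le C'/d.$$
It asks a centered sum with standard deviation $\asymp L^3$ to lie in an interval of length $\asymp C'$, at distance $o(L^3)$ from zero. By Berry–Esseen, its probability is at least $L^{-3}$ for a large constant $C'$ that does not depend on $\lambda$. These events are independent over $i\in\mathcal P$.

Thus w.o.p. every class retains at least $c_\lambda N/(dL^4)\ge N/(dL^5)$ items. By (13), their means are within $O(1/d)$ of $x-\bar z^0-\bar v$, with a constant independent of $\lambda$. Take $I=[-a/2,a/2]-\bar z^0-\bar v$, and treat arbitrary points of $I$ by rounding to the grid.

For $i,j,k$ in the three respective classes, (12) shows that the numerator in (1) is $-\lambda^2d+O(\lambda d)$. The circulation is therefore at least $R\delta$ once $\lambda$ is large. Likewise,
$$t_i/h_i^3-t_k/h_k^3=-(\lambda+O(1))\sqrt d/h_i^3,$$
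so $s_{ik}\le-cd^{-3/2}\le-R\delta$. The classes are disjoint for $\lambda>2$. □

**Proof of Lemma 5.** The function $\psi$ is a bi-Lipschitz map from $[a/10,a/5]$ onto an interval $[\psi_0-\beta,\psi_0+\beta]$ with $\beta>0$. For either outcome, a value $\mu_e\in[a/10,a/5]$ corresponds to an opponent's mean in $I$. Choose an even $K\ge2C_1/\beta$, and prescribe the outcomes $\sigma_r=(-1)^r$.

For $r<K$, require $\psi(\mu_e)$ to be within $\beta/(2K)$ of $\psi_0+\sigma_ry/K$. This allows a subinterval of $I$ of constant length for the opponent's mean. By Lemma 4, there are at least $cN/L^5$ such opponents.

Whatever these choices are, the last value needed to make the signed sum equal to $y$ lies in $[\psi_0-\beta,\psi_0+\beta]$. At least $N/(dL^5)$ opponents attain it within $O(1/d)$. Every specified comparison has probability at least $c/N^2$. The total probability is therefore at least $c^KN^{-K}/(dL^{5K})$. □

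### A.6 Proof of Theorem 1 for the Existence of Loops

Put $\Lambda=N^3/d^4\asymp N^7/T^4$. Let $\mathcal G$ be the event that $D_T$ is regular and satisfies the conclusion of Lemma 4, with $R$ to be chosen. We count in two ways the triangles created by a few additional comparisons.

**Choice of constants.** Choose $\asymp d$ points $x\in I'$ spaced $3C_0/d$ apart. Call the triples in $G_1(x)\times G_2(x)\times G_3(x)$ *candidates*. There are at least $cN^3/(d^2L^{15})$ of them.

A candidate $(i,j,k)$ has circulation $\omega\in[R\delta,CL\delta]$ and margins $O(1/d)$. Hence
$$y_i=h_i(m_{ki}-\omega/3),\qquad y_j=h_j(\omega/3-m_{jk})$$
are bounded by a constant $C_1$ independent of $R$. Take $K$ from Lemma 5, and put $D'=D_{T+2K}$. Let $\mathcal R$ be the event that $D'$ is regular, with the constant enlarged so that $\mathcal G\subset\mathcal R$.

Call an ordered triple *firm* if its three cyclic margins in $D'$ are at least $r\delta$. By Lemma 1, we can choose $r$, independently of $R$, with two properties:

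- On $\mathcal R$, every firm triple is a strict triangle of $D'$.
- On $\mathcal G$, every firm triple that avoids the items of the last $2K$ comparisons is a strict triangle of $D_T$.

Apply Lemma 5 to $(i,y_i)$ in the first block of $K$ new comparisons, and to $(j,y_j)$ in the second. The opponents lie outside the triple. If both blocks succeed, Lemma 1(b) makes all three margins $\omega/3+O(\delta)$, with a constant independent of $R$. We finally choose $R$ so large that such a triple is firm.

**Forward count.** Let $X$ be the number of firm triples. Let $U$ count those firm triples $(i,j,k)$ for which the first $K$ new comparisons involve $i$ and the last $K$ involve $j$. The two blocks are conditionally independent, so on $\mathcal G$,
$$\mathbb E[U\mid\theta^*,D_T]\ge\frac{cN^3}{d^2L^{15}}\Big(\frac{N^{-K}}{dL^C}\Big)^2\ge L^{-C}N^{-2K}\Lambda.\tag{14}$$

**Backward count.** Let $\mathcal F$ be generated by $\theta^*$ and the unordered data $D'$. Given $\mathcal F$, the order is uniform. On $\mathcal R$ all degrees are at most $2d$, so
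$$\mathbb E[U\mid\mathcal F]\le X(2d/T)^{2K}\le CN^{-2K}X.\tag{15}$$
Together, (14) and (15) give $\mathbb EY_{T+2K}\ge L^{-C}\Lambda$. Starting from $T-2K$ comparisons proves the lower bound in Theorem 2.

Let $Z_3$ now refer to $D'$, and work on $\mathcal R$. Fix an item that belongs to a firm triple, and let $n$ be the size of the union of all firm triples containing it. By Lemma 2, the margins between the fixed item and the other members of this union are $O(\delta L)$. Their means are then within $O(1/d)$ of each other, so (1) shows that all margins within the union are $O(\delta L)$. Hence $\binom n3\le Z_3$. The fixed item therefore lies in at most $Cn^2\le CZ_3^{2/3}$ firm triples.

On $\mathcal G\cap\{Y_T=0\}$, every firm triple contains one of the at most $4K$ items of the new comparisons. This event is consequently contained in
$$\mathcal B=\mathcal R\cap\{X\le CZ_3^{2/3}\},$$
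which is $\mathcal F$-measurable. By (14), (15), Jensen's inequality and Lemma 3,
$$L^{-C}\Lambda\,\Pr(\mathcal G,\ Y_T=0)\le N^{2K}\,\mathbb E[U\mathbf 1_{\mathcal B}]\le C\,\mathbb EZ_3^{2/3}\le L^C\Lambda^{2/3}.$$
Dividing by $\Lambda$ and absorbing $\Pr(\mathcal G^c)$ proves the theorem. □

### A.7 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Add to $\mathcal G$ the requirement $Z_2\le N/L^6$ for $D_T$. By Lemma 3 and Markov's inequality, $\Pr(\mathcal G^c)\le L^CN/d^2$.

On the grid used in A.6, the sets $G_3(x)$ contain at least $cN/L^5$ items in total. Discard those in a pair counted by $Z_2$. There remain at least $cN^2/(dL^{10})$ candidate pairs $(i,k)\in G_1(x)\times G_3(x)$.

For each candidate, apply Lemma 5 to $i$ with target $y=h_i(\mu_k-\mu_i+2r\delta)$, where $r$ is a constant. For large $N$, the bound on $y$, and hence $K$, is independent of $r$ and $R$. Call $(i,k)$ *inverted* if, in $D'=D_{T+K}$,
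$$\mu_i-\mu_k\in[r\delta,3r\delta],\qquad m_{ik}\le-r\delta,$$
and no third mean is within $5r\delta$ of $\mu_k$.

Choose $r$ large in terms of $K$, and then $R$ large in terms of $r$. A successful block makes its candidate inverted. Indeed, Lemma 1(b) and $s_{ik}\le-R\delta$ give the two displayed conditions. The opponents stay at constant distance from $\mu_k$, and every other third item stays at distance at least $\delta L^2-O(\delta)$.

Let $X$ count inverted pairs, and let $U$ count those $(i,k)$ for which all $K$ new comparisons involve $i$. As in (14) and (15),
$$\mathbb E[U\mid\theta^*,D_T]\ge L^{-C}N^{2-K}/d^2\ \text{ on }\mathcal G,\qquad\mathbb E[U\mid\mathcal F]\le CN^{-K}X\ \text{ on }\mathcal R.$$

Let $E$ be the event that some ranking sorted by the means of $D_T$ is a Bayes ranking. We claim that $X\le4K$ on $\mathcal G\cap E$. Distinct inverted pairs are disjoint, and their intervals $[\mu_k,\mu_i]$ in $D'$ are separated by at least $2r\delta$. Thus at most $2K$ inverted pairs contain an item of the new comparisons.

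For every other inverted pair, Lemma 1 gives $\mu_i>\mu_k$ and $\mathrm{Pred}_T(k>i)>1/2$ in $D_T$. The intervals $[\mu_k,\mu_i]$ of these pairs in $D_T$ are still disjoint. Each must contain a third mean, since otherwise $i$ and $k$ are adjacent and swapping them improves the ranking. That third mean can only belong to an item of the new comparisons. There are thus at most $2K$ such pairs, which proves the claim.

Comparing the two counts on $\mathcal R\cap\{X\le4K\}$ gives $\Pr(\mathcal G\cap E)\le L^Cd^2/N^2$. Therefore
$$\Pr(E)\le L^C(d^2/N^2+N/d^2)=O(N^{-\gamma}).\qquad\square$$

**Proof of Corollary 1.** The non-symmetric condition is incompatible with a strict triangle and with the conclusion of Theorem 3. Since $\gamma\le1/8$, Theorems 1 and 3 together cover the first range. In the second range, Theorem 1 forces SUN Ranking to sort by posterior mean, and Theorem 3 applies. In the third, Theorem 2 gives a ranking consistent with all posterior majorities, and any such ranking is a Bayes ranking. □

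## References

[SUN] Anonymous. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Manuscript.

V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113, 2003.

X. Chen, K. Jiao, and Q. Lin. Bayesian decision process for cost-efficient dynamic ranking via crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.

D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106, 2019.

D. Durante, F. Pozza, and B. Szabo. Skewed Bernstein–von Mises theorem and skew-modal approximations. *Annals of Statistics*, 52, 2024.

P. C. Fishburn. On the family of linear extensions of a partial order. *Journal of Combinatorial Theory, Series B*, 17, 1974.

C. Gao, Y. Shen, and A. Y. Zhang. Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference*, 12, 2023.

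J. B. S. Haldane. The mode and median of a nearly normal distribution with given cumulants. *Biometrika*, 32, 1942.

R. Han, W. Tang, and Y. Xu. Statistical inference for pairwise comparison models. arXiv:2401.08463, 2024.

J. Hązła, E. Mossel, N. Ross, and G. Zheng. The probability of intransitivity in dice and close elections. *Probability Theory and Related Fields*, 178, 2020.

M. He, P. Liu, and W. W. Sun. Bayesian active ranking from pairwise comparisons: A unified framework for LLM leaderboards. arXiv:2612.36136, 2026.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127, 2011.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

B. D. McKay and N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms*, 11, 1990.

D. H. J. Polymath. The probability that a random triple of dice is transitive. arXiv:2211.16156, 2022.

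A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
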